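# The maximum sustainable yield of the delayed logistic equation

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49K21, 49N20, 49N25, 92D25.

*Key words and phrases.* Retarded optimal control, Hutchinson's equation, optimal fishing, pulse harvesting, periodic control.

**Abstract.** The logistic equation with growth rate $a$, capacity $b$ and delay $r$ is studied under unbounded nonnegative harvesting, without costs or discounting. The best equilibrium yield is $ab/4$ for every delay. It is shown that the best long-run yield over all policies increases strictly and continuously with the delay, from $ab/4$ to $ab$. Sharp asymptotic formulas are derived at both ends. For sufficiently small $ar$, the optimum is attained by a periodic policy, which is unique up to time shifts. It consists of one pulse per period, and its period is asymptotically three times the delay.

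## 1 Introduction

Delayed density dependence is a common feature of renewable resources. Its basic model is the equation of Hutchinson [9] with a harvesting rate $U\ge0$,

$$\dot X(t)=aX(t)\Big(1-\frac{X(t-r)}{b}\Big)-U(t).\tag{1}$$

Göllmann, Kern and Maurer [8, Section 8] solve a discounted fishing problem for (1) numerically. Their computed profits increase with $r$, although the equilibria of (1) do not depend on $r$. This suggests a question. Does the delay raise the catch that can be maintained forever, and if so, by how much and through which policy?

We first recall some related work. Without delay, the maximum sustainable yield is the equilibrium value $ab/4$; cf. Clark [3]. Braverman and Mamdani [2] show for undelayed models that pulses cannot outperform continuous harvesting. Lawson and Braverman [10] place a delay in the harvesting rule and find that the maximal yield is unchanged. Liz [11] studies how the dynamics of delayed logistic models respond to the harvesting effort. Clarke and Wolenski [4] treat the sensitivity of finite-horizon values to a delay. Colonius [5] gives necessary conditions for periodic control of retarded systems, and a second order test for whether a steady state can be improved locally. Fusco, Motta and Vinter [7] derive necessary conditions for impulsive controls with delays. Pulse fishing itself is familiar from models with several cohorts; see [3] and Spulber [12]. We know of no earlier work on the globally optimal long-run yield of (1).

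We write this yield as $ab\,Y(\rho)$ with $\rho=ar$. The harvesting rate is unbounded, and there are no costs and no discounting. Our first aim is to prove that $Y$ is a strictly increasing bijection of $(0,\infty)$ onto $(\frac14,1)$, with

$$Y(\rho)=\frac14+\frac{\rho^2}{64}+O(\rho^3)\quad(\rho\to0),\qquad 1-Y(\rho)\sim\sqrt{2\rho}\,e^{-\rho/2}\quad(\rho\to\infty).$$

Our second aim is to identify an optimal policy for all sufficiently small $\rho>0$. It takes one pulse every $3r(1+O(\rho))$ time units and nothing in between. The competing policies are not assumed to be periodic or impulsive.

Section 2 states the problem and reduces it to periodic trajectories. Section 3 provides necessary conditions, from which monotonicity is deduced in Section 4. Sections 5 and 6 treat small delays, and Section 7 treats large delays.

## 2 The harvesting problem with a delay in the state

Put $x(t)=X(rt)/b$. We write $x^\pm(t)=x(t\pm1)$ and use the same notation for shifts of measures. A *trajectory* is a right-continuous function $x:[-1,\infty)\to(0,\infty)$, with $\log x$ locally of bounded variation, whose *harvest*

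$$u:=\rho x(1-x^-)\,dt-dx$$

is a nonnegative measure on $[0,\infty)$. Atoms of $u$ are called *pulses*. By the chain rule, it is equivalent to require that the *effort*

$$\nu:=\rho(1-x^-)\,dt-d\log x$$

be nonnegative. The measures $u$ and $\nu$ have the same support. Every trajectory satisfies

$$x(t)\le e^{\rho(t-s)}x(s),\qquad 0\le s\le t.\tag{2}$$

Thus $x^-\ge e^{-\rho}x$ for $t\ge1$, and $x$ decreases strictly while it exceeds $e^\rho$; cf. Wright [14]. In particular, $x$ is bounded.

**Problem (MSY).** Maximize over all trajectories the yield

$$J(x)=\limsup_{T\to\infty}\frac{u([0,T])}{\rho T}=\limsup_{T\to\infty}\frac1T\int_0^Tx(1-x^-)\,dt .$$

The supremum is denoted by $Y(\rho)$. The mean catch in (1) is $ab\,J(x)$.

A *$T$-cycle* is a $T$-periodic trajectory, regarded as a function on $\mathbb R$. The mean of a periodic function or measure is written $\langle\cdot\rangle$. Every cycle satisfies

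$$x\le e^\rho,\qquad \langle\nu\rangle=\rho(1-\langle x\rangle),\qquad \langle|d\log x|\rangle\le3\rho.\tag{3}$$

Let $Y_T(\rho)\ge\frac14$ be the supremum of $J$ over $T$-cycles.

**Lemma 2.1.** *(i) The value $Y(\rho)$ is unchanged if the history on $[-1,0)$ is prescribed, if only cycles are admitted, or if only smooth cycles are admitted.*

*(ii) Each $Y_T(\rho)$ is attained. The functions $Y_T$ and $Y=\sup_TY_T$ are continuous on $(0,\infty)$.*

**Proof.** (i) Any history bounded by $K$ can be steered to any constant history $c\in(0,\frac12]$. At the initial time $t_0$, jump to $\min\{c,x(t_0-)\}$. Decrease with logarithmic slope $-\rho K$ for one time unit, increase with logarithmic slope $\rho/2$ up to $c$, and stay there for one time unit. This takes time $O(1+|\log x(t_0-)|)$.

Now let $J(x)>0$ and choose $c\le\min\{\frac12,\inf_{[-1,0)}x\}$. Define
$$\theta=\min\{\tfrac12,c/x(0)\}\ \text{ on }[0,1],\qquad \dot\theta=\rho\theta(1-\theta)x^-\ \text{ for }t>1.$$
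Then $\tilde x=\theta x$, with constant history $c$, is a trajectory. On $[0,1)$ this follows from the choice of $c$, and afterwards from
$$d\log\tilde x\le\rho(1-\theta x^-)\,dt\le\rho(1-\tilde x^-)\,dt.$$
Since $\int x=\infty$, we have $\theta\to1$ and $J(\tilde x)=J(x)$. Hence the history is irrelevant.

Next we close the trajectory, as is done for undelayed systems in [6]. For large $T$, let $T'=\sup\{t\le T:\tilde x(t)\ge1/T\}$. The integral of $\tilde x(1-\tilde x^-)$ over $[T',T]$ is at most $1$. From time $T'$, return to the history $c$ in time $O(\log T)$, and repeat. The yields of these cycles have upper limit at least $J(x)$.

Finally, if $x$ is a cycle and $k$ is a nonnegative mollifier, then $\exp(k*\log x)$ is a smooth cycle by Jensen's inequality. Its yield tends to $J(x)$.

(ii) A cycle with $J\ge\frac14$ has $\sup x\ge\frac14$. Attainment therefore follows from (3) and Helly's theorem.

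For $0<\kappa<1$ and $\xi\ge0$ we have $\kappa(1-\xi)<1-\kappa\xi^\kappa$. So if $x$ is a cycle for $\rho$, then $\kappa x^\kappa$ is a cycle for all parameters close to $\rho$, uniformly in $x$ and locally uniformly in $\rho$. As $\kappa\to1$, we have $\kappa\xi^\kappa\to\xi$ uniformly on bounded sets. Hence the family $(Y_T)$ is locally equicontinuous. □

## 3 Necessary optimality conditions for periodic harvesting

We need a version of the minimum principle [5, 8] that admits pulses and includes a sensitivity formula.

Let $x$ be an optimal $T$-cycle. Let $\mathcal M$ be the space of $T$-periodic measures $\mu$ with $|\mu|\le C(dt+\nu)$ for some $C$. For $T$-periodic right-continuous $\zeta$ with $d\zeta\in\mathcal M$, put
$$L\zeta=d\zeta+\rho x^-\zeta^-dt,\qquad \Lambda(\zeta)=\rho\langle x(1-x^--x^+)\zeta\rangle .$$
The effort and the yield of $xe^{\varepsilon\zeta}$ are

$$\nu-\varepsilon L\zeta+O(\varepsilon^2)\,dt\qquad\text{and}\qquad J(x)+\varepsilon\Lambda(\zeta)/\rho+O(\varepsilon^2).\tag{4}$$

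For $\mu\in\mathcal M$, define

$$S(\mu)=\sup\{\Lambda(\zeta):L\zeta\le\mu+C\nu-c\,dt\ \text{ for some }C,c>0\}.\tag{5}$$

**Theorem 3.1 (Necessary conditions for optimal cycles.)** *Let $x$ be an optimal $T$-cycle, and let $g$ be bounded, measurable and $T$-periodic. There is a $T$-periodic Lipschitz function $q$ such that, with $p=x+q$ and $\varphi=p^++x^--1$, the following hold:*

*(i) adjoint equation:* $\dot q=\rho x\varphi$, *or equivalently* $dp=\rho xp^+dt-u$;

*(ii) sign and complementarity:* $q\ge0$, *and* $q=0$ *on* $Z:=\operatorname{supp}u$;

*(iii) sensitivity:* $\langle qg\rangle=S(g\,dt)$.

**Proof.** Negative constants $\zeta$ show that $S>-\infty$, and that $S(\mu)\ge0$ whenever $\mu\ge-C\nu$. Optimality and (4) give $S(0)=0$. The functional $S$ is superadditive and positively homogeneous, and hence finite. By the Hahn–Banach theorem there is a linear functional $Q\ge S$ on $\mathcal M$ with $Q(g\,dt)=S(g\,dt)$.

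This $Q$ is positive and $Q(\nu)=0$. Subtracting small constants from $\zeta$ shows that $S(L\zeta)\ge\Lambda(\zeta)$. Applying this to $\pm\zeta$ gives $Q(L\zeta)=\Lambda(\zeta)$, whence $|Q(d\zeta)|\le C\|\zeta\|_\infty$.

Take for $\zeta$ a primitive of $f-\langle f\rangle$, where $f$ is bounded. We obtain $|Q(f\,dt)|\le C\langle|f|\rangle$. Thus $Q(f\,dt)=\langle qf\rangle$ with $0\le q\in L^\infty$, and (iii) holds. The identity $Q(L\zeta)=\Lambda(\zeta)$ now reads
$$Q(d\zeta)=-\rho\langle x\varphi\zeta\rangle.$$
Smooth $\zeta$ give (i). Integration by parts then gives $Q(d\zeta)=\langle q\,d\zeta\rangle$ for every $\zeta$. The choice $\zeta=\log x$ yields $\langle q\nu\rangle=Q(\nu)=0$, which proves (ii). □

Any periodic Lipschitz function $q$ satisfying (i) and (ii) will be called a *multiplier*. The function $-p/x$ corresponds to the adjoint variable of [8], and $\sigma=q/x$ is the switching function.

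**Lemma 3.2.** *For every multiplier, $p\le e^\rho$, and $\varphi$ is continuous and zero at each point of $Z$. The function $\sigma$ is Lipschitz, with*

$$\dot\sigma=\rho\varphi-\rho(1-x^-)\sigma.\tag{6}$$

*Moreover, the following quantity is constant:*

$$H=p(t)\big(1-x(t-1)\big)-\int_{(t-1,t]}p^+\,dx.\tag{7}$$

For the constancy of the Hamiltonian in general delayed problems, see Vinter [13].

**Proof.** The set $Z$ is nonempty because $J(x)>0$. If $q(t)>0$, then $p$ increases until the next zero $t'$ of $q$, where $p(t'-)=x(t'-)\le e^\rho$.

A point $t\in Z$ minimizes $q$, so $\varphi(t-)\le0\le\varphi(t)$. Both $p^+$ and $x^-$ jump only downwards. Hence both are continuous at $t$, and $\varphi(t)=0$.

Equation (6) follows from $qu=0$. Since $p$ and $x^-$ have no common jumps,
$$dH=(1-x^-)\,dp-p^+dx=\varphi u=0.\qquad□$$

## 4 Monotonicity of the yield in the delay

**Theorem 4.1 (Monotonicity.)** *The function $Y$ is strictly increasing on $(0,\infty)$, and $\frac14<Y<1$.*

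**Proof.** Consider the $3$-periodic function with $x(t)=\frac12+c(t-\frac32)$ on $[0,3)$, where $0<c<\frac13$. It is a cycle if $4c\le\rho(1-3c)^2$, and its yield is $\frac14+\frac{c^2}4$. Therefore

$$Y(\rho)>\tfrac14\ \text{ for all }\rho>0,\qquad Y(\rho)\ge\tfrac14+\tfrac{\rho^2}{64}-O(\rho^3)\ \text{ as }\rho\to0.\tag{8}$$

Let $x$ be an optimal $T$-cycle. Raising $\rho$ by $\varepsilon$ adds $\varepsilon(1-x^-)\,dt$ to the effort in (4). By Theorem 3.1 with $g=1-x^-$, there is a multiplier with

$$\liminf_{\varepsilon\downarrow0}\frac{Y_T(\rho+\varepsilon)-Y_T(\rho)}{\varepsilon}\ge\frac{\Omega}{\rho},\qquad\Omega:=\langle q(1-x^-)\rangle.\tag{9}$$

The sign of $\Omega$ is not evident, since $x$ may exceed $1$. Averaging the adjoint equation gives $\langle xp^+\rangle=J(x)$, and (6) gives

$$\frac{d}{dt}\log(1+\sigma)=\rho\Big(\frac{xp^+}{p}-1+x^-\Big).\tag{10}$$

Now average $d\big(p\log(1+\sigma)\big)$ and use $\sigma u=0$. With $\eta=q/p\in[0,1)$, we obtain

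$$\Omega=\langle xp^+\log(1+\sigma)\rangle\ge\langle xx^+\eta\rangle\ge0.\tag{11}$$

Since $Y_T$ is continuous, it is nondecreasing.

For strict monotonicity we need a lower bound on $\Omega$ that is independent of $T$. The mean of (10) gives $1-\langle x\rangle\ge\langle(1-\eta)x^+\rangle$, that is, $2\langle x\rangle\le1+\langle\eta x^+\rangle$. Also,
$$2J(x)=\langle x\rangle-\langle xx^+\rangle+\langle xp^+\rangle=\langle x\rangle+\langle qx^-\rangle .$$
Hence $J(x)-\frac14\le e^\rho\langle\eta(x^++x^-)\rangle$.

By (3), the variation of $\log x$ on $[t-1,t+1]$ is at most $K$ outside a set of times of density at most $6\rho/K$. Where this bound holds, $x^\pm\le e^K\sqrt{xx^+}$. By (11) and the Cauchy–Schwarz inequality,

$$J(x)-\tfrac14\le12\rho e^{2\rho}/K+2e^{\rho+K}\sqrt\Omega\qquad\text{for all }K>0.\tag{12}$$

Let $\rho_1<\rho_2$, and consider all $T$ with $Y_T(\rho_1)\ge\frac12\big(Y(\rho_1)+\frac14\big)$. By (8), (12) and the monotonicity of $Y_T$, we have $\Omega/\rho\ge c>0$ on $[\rho_1,\rho_2]$, with $c$ independent of $T$. Integrating (9) and taking the supremum over $T$ gives
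$$Y(\rho_2)\ge Y(\rho_1)+c(\rho_2-\rho_1).$$
Finally, cycles satisfy $J\le\langle x\rangle\le1$, so strict monotonicity implies $Y<1$. □

## 5 The optimal yield for small delays

In this section and the next, $\rho$ is sufficiently small, $x$ is an optimal $T$-cycle, and $q$ is any multiplier. The bound on $\rho$ and all constants are independent of $T$, $x$ and $q$. The components of $\mathbb R\setminus Z$ are called *gaps*.

**Lemma 5.1.** *All gaps have length $O(1)$. Uniformly in $t$, we have $x(t)=\frac12+O(\rho)$, $q(t)=O(\rho^2)$ and $u([t,t+1])=O(\rho)$.*

**Proof.** Shift a point of $Z$ to $0$ and fix $R$. For the moment, constants may depend on $R$. The state and adjoint equations give

$$d\varphi=O(\rho)\,dt-u^+-u^-,\qquad\varphi(0)=0.\tag{13}$$

Thus $\varphi\le C\rho$ on $[0,R+1]$. With $\omega(t)=\exp\big(\rho\int_0^t(1-x^-)\big)$, equation (6) reads $(\omega\sigma)'=\rho\omega\varphi$. Hence $\sigma\le C\rho^2$ on that interval. For $t\in[0,R]$, (13) gives
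$$0\le(\omega\sigma)(t+1)\le C\rho^2+\rho\big(\varphi(t)+C\rho\big)\int_t^{t+1}\omega ,$$
so $\varphi(t)\ge-C\rho$. The same argument applies backwards in time.

Therefore $\varphi=O(\rho)$ and $q=O(\rho^2)$ on each fixed interval around $0$. By (13), $u$ has mass $O(\rho)$ on each such interval, so $x$ oscillates there by $O(\rho)$. Now $\varphi(0)=0$ forces $x=\frac12+O(\rho)$ there.

In particular, both one-sided limits of $p$ at points of $Z$ lie within $C_0\rho$ of $\frac12$, where $C_0$ is absolute. Along a gap $(0,\ell)$, the function $p$ is increasing and rises by at most $2C_0\rho$. Fix $R>10C_0$. For small $\rho$ we have $\dot p\ge\rho/5$ on $(0,\min\{\ell,R\})$. Thus $\ell\le10C_0$, and the estimates hold everywhere. □

We rescale by
$$x=\tfrac12+\tfrac\rho4y,\qquad p=\tfrac12+\tfrac\rho4w,\qquad q=\tfrac{\rho^2}8v,\qquad u=\tfrac\rho4\mu,\qquad f=w^++y^-.$$
The functions $y,w,v$ are uniformly bounded, and $y,w$ have uniformly bounded variation on unit intervals. We have $w=y+\frac\rho2v$ and

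$$\begin{aligned}dy&=(1+\alpha)\,dt-\mu,&1+\alpha&=(1+\tfrac\rho2y)(1-\tfrac\rho2y^-),\\ dw&=(1+\beta)\,dt-\mu,&1+\beta&=(1+\tfrac\rho2y)(1+\tfrac\rho2w^+).\end{aligned}\tag{14}$$

Moreover,

$$\dot v=f+O(\rho),\qquad df=(2+O(\rho))\,dt-\mu^+-\mu^-,\qquad v=f=0\ \text{ on }Z.\tag{15}$$

Every cycle, optimal or not, satisfies $J=\frac14-\frac{\rho^2}{16}\langle yy^-\rangle$.

Let $\ell(t)$ be the length of the gap containing $t$, with $\ell(t)=0$ on $Z$. Define the *defect* $\delta(t)=\min\{1,(\ell(t)-3)^2\}$.

**Lemma 5.2.** *For every interval $I$ with endpoints in $Z$,*

$$\frac12\int_Iy(y^++y^-)\,dt\ge\int_I\Big(-\frac14+\frac{\delta}{12}-C\rho\Big)dt.\tag{16}$$

**Proof.** On $Z$ we have $y^++y^-=f+O(\rho)=O(\rho)$, so the inequality holds pointwise there. It remains to treat a gap $(0,\ell)$. By (14), (15) and integration by parts, the left side equals $-\frac12\int_0^\ell v+O(\rho\ell)$.

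Integrating (15) from either endpoint gives $v(t)\le\min\{t,\ell-t\}^2+C\rho$. For $\ell\le2$ this yields $\int_0^\ell v\le\ell/3+C\rho\ell$, which suffices.

For $\ell>2$, the measures $\mu^\pm$ vanish on $(1,\ell-1)$. There $v$ is within $O(\rho)$ of a parabola with leading coefficient $1$ and end values at most $1$. Thus
$$\int_0^\ell v\le\frac23+(\ell-2)-\frac{(\ell-2)^3}6+C\rho\ell=\ell\Big(\frac12-\frac{(\ell-3)^2}6+C\rho\Big).\qquad□$$

Over a full period, (16) gives $\langle yy^-\rangle\ge-\frac14-C\rho$. Together with (8) and Lemma 2.1, this proves the following result.

**Theorem 5.3 (Yield for small delays.)** *As $\rho\to0$, we have $Y(\rho)=\frac14+\frac{\rho^2}{64}+O(\rho^3)$.*

## 6 Optimality of periodic pulses for small delays

**Theorem 6.1 (The optimal cycle.)** *There is $\rho_0>0$ such that for $0<\rho<\rho_0$ the following hold:*

*(i) existence and uniqueness: up to time shifts, there is exactly one cycle with $J(x)=Y(\rho)$;*

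*(ii) structure: its least period is $P=3+O(\rho)$, and its harvest consists of one pulse per period;*

*(iii) amplitude: the pulse takes $x$ from $\frac12+\frac38\rho+O(\rho^2)$ to $\frac12-\frac38\rho+O(\rho^2)$.*

The proof counts deviations from a periodic pattern, an idea familiar from crystallization problems [1]. A contraction argument then gives exact periodicity.

Call a gap *good* if its length lies in $[\frac52,\frac72]$. If two consecutive good gaps do not share an endpoint, call the interval $[s,t]$ between them a *bad stretch*. On a bad stretch, $\delta\ge\frac14$.

Every bad stretch has length at least $1$. Otherwise $\mu^\pm$ would vanish on $[s,t]$, and $f$ would increase strictly there. This contradicts $f(s)=f(t)=0$.

A good gap is *regular* if it shares each of its endpoints with a good gap. Shift such an endpoint to $0$. It carries a pulse, and there is no other harvest in $(-\frac52,\frac52)$. Put $A=y(0-)=w(0-)$ and $B=-y(0)=-w(0)$, and write $H=\frac14-\frac{\rho^2}{16}h$. The equation $f(0)=0$ and formula (7) at $0-$ become

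$$A-B=\int_{-1}^0\alpha-\int_0^1\beta,\tag{17}$$

$$h=Ay(-1)+\int_{-1}^0w^+(1+\alpha)\,dt=A^2-A-B+\tfrac12+O(\rho).\tag{18}$$

Hence $B=A+O(\rho)$ and $(A-1)^2=h+\frac12+O(\rho)$. For a regular gap $(0,\ell)$, with its endpoints indexed by $0$ and $1$, we also have

$$\ell+\int_0^\ell\alpha=B_0+A_1.\tag{19}$$

Thus $(A_0-A_1)(A_0+A_1-2)=O(\rho)$, and the second factor is at least $\frac12-O(\rho)$. It follows that

$$A_0,\,B_0,\,A_1,\,B_1=\tfrac\ell2+O(\rho),\qquad(\tfrac\ell2-1)^2=h+\tfrac12+O(\rho).\tag{20}$$

In particular, all regular gaps of a cycle have the same length up to $O(\rho)$.

**Lemma 6.2.** *Consider two cycles, possibly identical, each optimal for its period, with multipliers giving the same $h$. Let $(t_i,t_{i+1})$ and $(\tilde t_i,\tilde t_{i+1})$, $i=-1,0$, be regular gaps of the respective cycles, with lengths $\ell_i$ and $\tilde\ell_i$. Put*
$$D_i=\int_{-4}^4\big(|y(t_i+s)-\tilde y(\tilde t_i+s)|+|w(t_i+s)-\tilde w(\tilde t_i+s)|\big)\,ds .$$
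*Then $D_0+|\ell_0-\tilde\ell_0|\le C\rho(D_{-1}+D_0+D_1)$.*

**Proof.** For $i\in\{-1,0,1\}$, align $t_i$ and $\tilde t_i$ at $0$, and let $\Delta$ denote differences between the two cycles. By (14), the norms of $\Delta\alpha$ in $L^1(-3,4)$ and of $\Delta\beta$ in $L^1(-4,3)$ are at most $C\rho D_i$.

On $(-2,2)$, express $y$ and $w$ through $A_i$, $B_i$ and integrals of $\alpha$ and $\beta$. Subtracting the two versions of (17) and (18) gives
$$\Delta A_i-\Delta B_i=O(\rho D_i),$$
$$(A_i+\tilde A_i-1)\Delta A_i-\Delta B_i=O\big(\rho(D_i+|\Delta A_i|+|\Delta B_i|)\big).$$
By (20), $A_i+\tilde A_i-2\ge\frac12-O(\rho)$. Hence $|\Delta A_i|+|\Delta B_i|\le C\rho D_i$, and therefore $|\Delta y|+|\Delta w|\le C\rho D_i$ on $(-2,2)$.

Equation (19) now gives $|\Delta\ell_i|\le C\rho(D_i+D_{i+1})$ for $i=-1,0$. The three intervals $(t_i-2,t_i+2)$ cover $(t_0-4,t_0+4)$. Changing the alignment from $t_{\pm1}$ to $t_0$ costs at most $C(|\Delta\ell_{-1}|+|\Delta\ell_0|)$ in $L^1$, because the variations are bounded. The assertion follows. □

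**Proof of Theorem 6.1.** Write $Y(\rho)=\frac14-\frac{\rho^2}{16}E$, so that $E=-\frac14+O(\rho)$. For an optimal $T$-cycle put
$$\gamma=\langle yy^-\rangle-E\ge0,\qquad F(I)=\frac12\int_Iy(y^++y^-)\,dt-E|I|.$$
Over a period, $F$ equals $\gamma T$. For intervals with endpoints in $Z$, Lemma 5.2 gives

$$F(I)\ge\int_I(\delta/12-C\rho)\,dt.\tag{21}$$

We consider only cycles with $\gamma\le10^{-4}$. By (21), they possess good gaps.

*Step 1: Bad stretches are rare.* Suppose there are $N\ge1$ bad stretches per period, of total length $m\ge N$. The rest of the period consists of at most $2N$ good gaps that are not regular and at most $N$ maximal runs of regular gaps.

Let $[s,t]$ be such a run. By (20), $y(s+\tau)-y(t+\tau)=O(\rho)$ for $|\tau|<2$. Also $\dot y=1+O(\rho)$ on $(t-2,t)$. So for $t'=t-C_1\rho$, with a suitable constant $C_1$,
$$y(t'+\tau)\le y(s+\tau)\quad(-1\le\tau<0),\qquad y(t'-)>0>y(s).$$
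The periodic repetition of $x|_{[s,t')}$ is therefore a cycle: at the junction the jump is downwards, and the delayed values are not increased. Its yield is at most $Y(\rho)$. Its integral of $yy^-$ over a period differs from $\frac12\int_s^ty(y^++y^-)$ by $O(\rho)$. Hence $F([s,t])\ge-C\rho$, however long the run is.

Applying (21) to the remaining pieces gives $\gamma T\ge m/48-C\rho m$. Thus

$$N\le m\le100\gamma T.\tag{22}$$

This holds trivially when there are no bad stretches.

*Step 2: Consecutive gaps are alike.* For each regular gap $I_i=(t_i,t_{i+1})$, define $D_i$ as in Lemma 6.2, comparing the cycle with itself and taking $\tilde t_i=t_{i+1}$. The lemma applies whenever both neighbours of $I_i$ are regular. There are at most $2N$ exceptions per period, and $D_i\le C$ always. Summing over a period gives $\sum D_i\le C\rho\sum D_i+CN$. Therefore

$$\sum D_i\le C\gamma T.\tag{23}$$

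If $\gamma=0$, then (22) and (23) show that all gaps are regular and all $D_i$ vanish. So every cycle with yield $Y(\rho)$ has a least period $P\in[\frac52,\frac72]$, and its harvest is one pulse per period.

*Step 3: Existence.* By Lemma 2.1, there is a sequence of optimal $T$-cycles with $\gamma\to0$. We may assume $\gamma>0$. By (22), each has at least $T/4$ regular gaps per period. By (21) and (22), these satisfy $\sum F(I_i)\le C\gamma T$. In view of (23), one of them has
$$F(I_i)+D_i/\sqrt\gamma\le C\sqrt\gamma.$$
Since $F(I_i)\ge-C$, it follows that $D_i\to0$ and $\limsup F(I_i)\le0$.

Shift this gap to start at $0$ and apply Helly's theorem. Along a subsequence, the lengths tend to some $P$ and the functions $y$ converge. The limit solves the unharvested equation on $(0,P)$ and satisfies $y(t+P)=y(t)$ a.e. on $(-4,4)$. The periodic extension of its restriction to $(0,P)$ jumps downwards at $0$. It thus defines a cycle with $\langle yy^-\rangle\le E$, and this cycle attains $Y(\rho)$.

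*Step 4: Variation of the period.* Let $x$ be any cycle attaining $Y(\rho)$, with least period $P$ and a pulse at $0$. We claim that it has a $P$-periodic multiplier with $H=Y(\rho)$.

For small $\varepsilon$ of either sign, move the pulse at $P$ to $P+\varepsilon$, continuing $x$ without harvest if necessary. Repeat the resulting function on $[0,P+\varepsilon)$ periodically. Because $P>2$, its effort, which need not be nonnegative, consists of an atom $\nu(\{0\})+O(\varepsilon)$ and a density $\varepsilon g+o(\varepsilon)$. Here
$$g=-\rho\,\dot x^-\chi_{(0,1)},$$
and the error is uniform. Its integral of $x(1-x^-)$ over a period is $PY+\varepsilon G+o(\varepsilon)$, where
$$G=x(0-)\big(1-x(-1)\big)-\int_0^1x\,\dot x^-dt.$$

Let $\zeta$ be admissible in (5) for $\pm g\,dt$, with the sign of $\varepsilon$. It is Lipschitz on $(0,P)$. If $\varepsilon>0$, continue it beyond $P$ with a sufficiently negative constant slope. Multiplication by $e^{|\varepsilon|\zeta}$ on $[0,P+\varepsilon)$ produces a cycle, since the term $c\,dt$ in (5) absorbs the errors. The yield of this cycle is at most $Y$, so
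$$\pm G+\frac P\rho S(\pm g\,dt)\le\pm Y.$$
By (7), every multiplier satisfies $H=G+\frac P\rho\langle qg\rangle$. Theorem 3.1 therefore provides one multiplier with $H\le Y$ and one with $H\ge Y$. A convex combination has $H=Y$.

*Step 5: Uniqueness and asymptotics.* With this multiplier, $h=E=-\frac14+O(\rho)$. Then (20) gives $P=3+O(\rho)$ and $A,B=\frac32+O(\rho)$, which proves (ii) and (iii).

Any two cycles attaining $Y(\rho)$ now have the same $h$, so Lemma 6.2 applies. Periodicity gives $D_{-1}=D_0=D_1$. Hence $D_0=0$, the periods agree, and the cycles coincide after a shift. □

## 7 The optimal yield for large delays

**Theorem 7.1 (Yield for large delays.)** *As $\rho\to\infty$,*
$$1-Y(\rho)=\sqrt{2\rho}\,e^{-\rho/2}\Big(1+O\Big(\frac{\log\rho}\rho\Big)\Big).$$

**Proof.** In this proof we rescale time so that the growth rate is $1$ and $x^-(t)=x(t-\rho)$. Then $\nu=(1-x^-)\,dt-d\log x$, and (2) reads $x(t)\le e^{t-s}x(s)$. Every cycle satisfies

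$$1-J=\langle\nu\rangle+\langle xx^-\rangle.\tag{24}$$

*Lower bound for $Y$.* Put $M=\sqrt{2\rho}\,e^{\rho/2}$, $\kappa=1-\rho^{-2}$ and $\varepsilon=Me^{-\kappa\rho}$. For large $\rho$ we have $\varepsilon\le\rho^{-2}$. Start from the history $Me^{\kappa t}$ on $[-\rho,0)$. Apply a pulse of effort $\rho$ at $0$, and then stop harvesting.

On $[0,\rho)$, put $n(t)=\int_0^tx^-$. Then $x^-=\varepsilon+\kappa n$ and $x=Me^{t-\rho-n}\le x^-e^{-n}$. Consequently,
$$\int_0^\rho x\le1,\qquad\int_0^\rho xx^-\le2,\qquad x(\rho)\le Me^{1-M}.$$

Let $t_1$ be the first time after $\rho$ at which $x=\varepsilon$. By (2), $t_1>3\rho$. Between $2\rho$ and $t_1$ the logarithmic slope is at least $1-\varepsilon\ge\kappa$. So $t_1$ is finite, and $x(t)\le\varepsilon e^{\kappa(t-t_1)}$ on $[2\rho,t_1]$. It follows that
$$\int_\rho^{t_1}xx^-\le\varepsilon\int_0^{t_1}x\le1.$$

On $[t_1,t_1+\rho)$ put $x=\varepsilon e^{\kappa(t-t_1)}$. The effort density there lies in $[0,\rho^{-2}]$, and the integral of $xx^-$ is at most $\varepsilon M/(2\kappa)=\rho+O(1)$.

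We have returned to the initial history and thus obtain a cycle. Since $\langle x\rangle\le1$, its period is at least $\int_{-\rho}^0x\ge M-1$. By (24),
$$1-J\le\frac{2\rho+O(1)}{M-1}=\sqrt{2\rho}\,e^{-\rho/2}\big(1+O(1/\rho)\big).$$

*Upper bound for $Y$.* Now define $\varepsilon$ and $M$ by $\frac12\varepsilon^2e^\rho=\rho-12\log\rho$ and $M=\varepsilon e^\rho$. For an arbitrary cycle, put
$$\pi=\nu+x(x^--\varepsilon)_+\,dt,\qquad g=x(\varepsilon-x^-)_+ ,$$
where $(\cdot)_+$ is the positive part. By (24), $1-J=\varepsilon\langle x\rangle+\langle\pi\rangle-\langle g\rangle$. We shall prove

$$\langle g\rangle\le\langle\pi\rangle+\varepsilon/\rho.\tag{25}$$

Since $\langle x\rangle\ge J$, this gives $1-J\ge\varepsilon(1-1/\rho)/(1+\varepsilon)$, as required. We divide the time axis into three sets.

(a) Let $W_1=\{x^-\le\varepsilon,\ x\ge M\rho^{-5}\}$ and $s\in W_1$. For $t\in[s,s+\rho]$, put $\xi=x(s)e^{t-s}$. Then (2) gives $x\le\xi$ and $x^-\ge e^{-\rho}\xi$. Hence
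$$\int_s^{s+\rho}g\,dt\le\int_0^\infty(\varepsilon-e^{-\rho}\xi)_+\,d\xi=\rho-12\log\rho.$$
Let $\tau=\log(1/\varepsilon)\in(1,\rho)$ and $k=\nu((s,s+\tau])$. Since $x^-(t)\le\varepsilon e^{t-s}$, we have $\int_s^{s+\tau}x^-\le1$. On $[s+\tau-1,s+\tau]$ it follows that
$$x\ge\rho^{-5}e^{\rho-2-k},\qquad x^--\varepsilon\ge e^{-\rho}\xi-\varepsilon\ge\rho^{-5}/3.$$
Therefore
$$\pi\big((s,s+\rho)\big)\ge k+\rho^{-10}e^{\rho-4-k}\ge\rho-10\log\rho-3.$$
The set $W_1$ is closed under decreasing limits. We can thus cover $W_1\cap[0,\infty)$ successively by disjoint intervals $[s,s+\rho)$ with $s\in W_1$. For large $\rho$ this gives
$$\langle g\chi_{W_1}\rangle\le\Big(1-\frac{\log\rho}\rho\Big)\langle\pi\rangle.$$

(b) Let $W_2=\{x^-\le\varepsilon,\ 1/\rho\le x<M\rho^{-5}\}$. On this set, $g\le\varepsilon M\rho^{-5}\le2\rho^{-4}$. We claim that every $s\in W_2$ satisfies
$$\pi\big((s,s+\rho+1]\big)\ge\frac1{10\rho^2}.$$
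As long as $x>1/(3\rho)$, we have $d\log x\ge-3\rho\,\pi$. If the claim failed, $x$ would therefore stay above $1/(3\rho)$ on the whole interval. The last unit of the interval alone would then contribute at least $\frac1{3\rho}\big(\frac1{3\rho}-\varepsilon\big)\ge\frac1{10\rho^2}$, a contradiction.

Averaging over $s$ shows that $W_2$ has density at most $10\rho^2(\rho+1)\langle\pi\rangle$. Thus $\langle g\chi_{W_2}\rangle\le\frac{40}\rho\langle\pi\rangle$.

(c) Outside $W_1\cup W_2$ we have $g\le\varepsilon/\rho$.

Adding the three estimates proves (25) for large $\rho$. □

## 8 Conclusion

Two aspects of long-run harvesting in (1) have been examined. First, the optimal yield increases strictly with the delay and takes every value between the classical $ab/4$ and four times that amount. Equilibrium harvesting is thus not optimal for any positive delay. Second, for small $ar$ there is a unique optimal cycle, which takes a single pulse about once every three delays.

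These results concern the undiscounted catch with no positive lower bound on the stock. For small $ar$, the optimal cycle stays near $b/2$ and so respects the constraint $X\ge2b/5$ imposed in [8]. The cycles constructed for large delays pass through extremely small stocks. By Lemma 2.1, smooth cycles also beat every equilibrium. For each $r>0$, their advantage in mean profit therefore survives a sufficiently small cost term $c_EU^3/X$ of the kind used in [8].

Some questions remain open. We have not computed a value of $\rho_0$. We also do not know whether a cycle with one pulse per period is optimal for every delay.
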